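# The information lost by propagation in hierarchies of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a schema graph is rewritten and the rewrite is propagated to a data graph, the new data need not determine the old. We classify the number of bits that an audit trail must record in order to undo a fixed update. The setting is that of finite simple directed graphs without attributes, taken up to isomorphism, with canonical propagation and a schema without isolated nodes. For data graphs with $n$ nodes, the worst case is $\Theta(n^2)$, or $\Theta(n\log^{(k)}n)$ for some $k\ge1$, or $O(n)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Every $k$ occurs, and the case that applies can be computed from the update by means of a game on trees. The same classification holds in any hierarchy of which the schema is the unique sink. For updates that only clone and delete, the last case is either $0$ or $\Theta(n)$. When merging is also allowed, it is undecidable whether the cost is $0$.

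## 1. Introduction

We study the cost of undoing an update in the knowledge representation framework of Harmer and Oshurko [1]. There, a *hierarchy* is a commuting acyclic diagram of graphs, the basic case being a data graph $G$ typed by a schema $T$. A sesqui-pushout (SqPO) rewrite [3] of $T$ may clone, delete, add and merge types. Its clones and deletions are propagated backwards to $G$ by a pullback.

In their conclusions, Harmer and Oshurko ask what must be stored to maintain an audit trail, and how to determine whether an update can be undone in the presence of propagation. We answer the information-theoretic form of these questions for canonically propagated updates of a schema.

### Audit trails

The rule applied to the schema has constant size, so we may suppose that it is logged. The question is how much must be logged *in addition* to recover a data graph with $n$ nodes from its updated version. As usual in categorical rewriting, graphs are defined up to isomorphism, so a clone does not carry the name of its original.

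If an edge type is deleted, about $n^2$ bits are needed. Otherwise every edge of $G$ survives in some copy, and it is enough to record which nodes are clones of one another, at a cost of $O(n\log n)$ bits. This information is not always redundant: once a type has been cloned, different edges can be deleted from its different clones, and correlations between those edges are lost.

We show that there are infinitely many possible costs below $n\log n$. Those that are not $O(n)$ are exactly
$$n^2,\qquad n\log n,\qquad n\log\log n,\qquad n\log\log\log n,\qquad\ldots$$
up to constant factors (Theorem 1). The number of logarithms is a computable invariant of the update, which we call its *rank*. It is therefore decidable whether a constant number of bits per node suffices to undo an update. In contrast, it is undecidable whether no bits at all suffice (Theorem 2). Our bounds concern space; we make no claim about the time needed to write or use the trail.

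### Related work

Reversible SqPO rewriting [4] isolates the rewrites that are undone by applying the reversed rule. Harmer and Oshurko [2] extend it to hierarchies and build audit trails from reversible propagated rules, which list the affected data explicitly. We allow arbitrary encodings, so our lower bounds apply to any design of audit trail. The idea that a schema transformation is lossless when it is injective on instances is standard in the study of information capacity [5].

When $T$ is a single loop, backward propagation is the direct product with a fixed graph $S$. Lovász [6] determined when $G\times S$ always determines $G$, and Hammack and Smith [7, 8] described the solutions of $X\times S\cong G\times S$ when it does not. Theorem 1 is a quantitative cancellation theorem over an arbitrary schema. The iterated logarithms do not appear over a single loop (section 6.3).

Iterated logarithms are known to arise from iterated wreath products in the enumeration of orbits of infinite permutation groups; see Braunfeld [9]. Our lower bound uses the same mechanism, that of repeatedly forming sets of structures. Proposition 4 is a finite analogue of Lachlan's decomposition [10] of the groups studied there. The matching of copies in section 5 is inspired by Stallings folding [11].

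## 2. Preliminaries

Graphs are finite, directed and simple, with loops allowed. Connectivity ignores the direction of edges. Logarithms are to base 2. Implicit constants may depend on the update but not on the data.

### 2.1. Updates and their loss

Throughout, the schema $T$ is a graph without isolated nodes. A *$T$-graph* is a graph with a homomorphism to $T$, which gives the *type* of each node. Isomorphisms of $T$-graphs preserve types.

Given $f:S\to T$, the pullback $f^*G$ of a $T$-graph $G$ has a node $(v,s)$ whenever $f(s)$ is the type of $v$. We call $(v,s)$ a *copy* of $v$. There is an edge $(v,s)\to(v',s')$ iff $v\to v'$ and $s\to s'$. The second projection makes $f^*G$ an $S$-graph.

**Definition.** An *update* is a span $u=(T\xleftarrow{f}S\xrightarrow{g}T')$. It sends $G$ to the $T'$-graph $u(G)$ obtained by retyping $f^*G$ along $g$. It is *restrictive* if $g$ is the identity.

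This is the effect of an SqPO rewrite of $T$ with the canonical backward propagation of [1], i.e. with a trivial strict phase and no clean-up. Every span arises in this way, as a rule matched on the whole of $T$. Since spans compose by pullback, a finite sequence of updates is again an update.

**Definition.** The *loss* $\lambda_u(n)$ is the logarithm of the largest number of pairwise non-isomorphic $T$-graphs, with at most $n$ nodes each, whose images under $u$ are isomorphic.

Thus $\lceil\lambda_u(n)\rceil$ is the least length of a record from which, given $u(G)$, we can always recover $G$ up to isomorphism. We write $\lambda_f$ for the loss of the restrictive update $f$. The graph $u(G)$ has at most $|S|n$ nodes, and $f^*G$ is recovered by giving the $S$-type of each. Hence
$$\lambda_f(n)\le\lambda_u(n)\le\lambda_f(n)+O(n).\tag{1}$$

### 2.2. The rank

A *port* of a node $t$ of $T$ is an end, at $t$, of an edge of $T$; a loop provides two ports. A node $s$ over $t$ *keeps* the port if it is the corresponding end of an edge of $S$ over that edge.

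A *tree* is a non-empty $T$-graph whose underlying undirected multigraph is a tree. For a tree $X$, a union $K$ of components of $f^*X$ is *full* if, for every node $x$ of $X$ and every port of its type, $K$ contains some $(x,s)$ such that $s$ keeps that port.

**Definition.** Let $\mathcal C_0(X)$ be the set of full components of $f^*X$. Let $\mathcal C_{j+1}(X)$ be the set of components of $f^*X$ that contain a member of $\mathcal C_j(Z)$ for every subtree $Z\subseteq X$. The *rank* of $f$ is the least $k\ge1$ such that $\mathcal C_{k-1}(X)=\emptyset$ for some tree $X$, or $\infty$ if there is no such $k$.

Taking $Z=X$ shows that $\mathcal C_{j+1}(X)\subseteq\mathcal C_j(X)$. The definition can be read as a game. One player chooses a decreasing sequence of trees. The other must answer each tree with a full component contained in the previous answer. The rank is the number of rounds that the first player needs to win.

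**Theorem 1.** *Let $u=(T\xleftarrow{f}S\xrightarrow{g}T')$ be an update, where $T$ has no isolated nodes.*

1. *If $f$ is not surjective on edges, then $\lambda_u(n)=\Theta(n^2)$.*
2. *If $f$ is surjective on edges and has finite rank $k$, then $\lambda_u(n)=\Theta(n\log^{(k)}n)$.*
3. *If $f$ is surjective on edges and has infinite rank, then $\lambda_u(n)=O(n)$. If moreover $u$ is restrictive, then $\lambda_u$ is either identically zero or $\Theta(n)$.*

*The rank is computable from $f$, and case 2 occurs for every $k\ge1$.*

Case 1 is immediate. There are $2^{O(n^2)}$ $T$-graphs on at most $n$ nodes. Conversely, consider the bipartite graphs between two sets of $\lfloor n/2\rfloor$ nodes whose edges all lie over an edge missed by $f$. They have the same pullback and form at least $2^{\lfloor n/2\rfloor^2}/n!$ isomorphism classes.

In sections 3 to 5, we assume that $f$ is surjective on edges, and so also on nodes. By (1), it suffices to estimate $\lambda_f$.

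### 2.3. Example

Consider a schema in which an *item* points to a *product*, a *warehouse* and an *order*, and an order points to a *customer*. We clone orders into two copies and items into three, and delete edges to leave the following.

- The first copy of an order has no customer. It has one copy of each of its items, with both product and warehouse.
- The second copy keeps its customer. It has two copies of each item, one with only the product and one with only the warehouse.

Take $m$ products and $m$ warehouses. For each of the $m!$ bijections between them, create an order whose $m$ items describe that bijection. Now distribute the orders, in prescribed and nearly equal numbers, among $\lfloor\sqrt{m!}\rfloor$ customers.

All distributions give the same updated graph, because the second copy of every order sees each product once and each warehouse once. The data has $n=\Theta(m\cdot m!)$ nodes, and $\Theta(m!\log m!)=\Theta(n\log\log n)$ bits have been lost. This update is the case $k=2$ of section 6.2, so by Theorem 1 no data graph loses more, up to a constant factor.

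## 3. The lower bound

In this section, we iterate the construction of the example along a winning strategy for the first player.

### 3.1. Gadgets

We use a finite set of *marks*, whose size will never depend on the numerical parameters. An *anchor* is a node named by a mark, which determines its type, and a positive integer, its *index*.

**Definition.** A *gadget* over a tree $X$ consists of a connected $T$-graph $Y\supseteq X$, a retraction $\rho:Y\to X$ of $T$-graphs, a mark on each node outside $X$, and some well-typed edges between $Y$ and anchors. Its *size* is the number of nodes of $Y$. Isomorphisms of gadgets fix $X$ and the anchors pointwise, and preserve $\rho$ and the marks.

Let $K$ be a component of $f^*X$. The *$K$-view* of a gadget is the subgraph of its pullback induced by the copies of anchors and the nodes $(y,s)$ with $(\rho(y),s)\in K$. Isomorphisms of views fix $K$ and the copies of anchors pointwise, and preserve $\rho$ and the $S$-types. The pullback of a gadget is the union of its views, which overlap only in copies of anchors.

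We say that $K$ *hides at level $j$* if, for all large $m$, there are $m$ pairwise non-isomorphic gadgets over $X$ that have isomorphic $K$-views, use anchors of index at most $m$, and have size $O(\log m/\log^{(j+1)}m)$.

**Proposition 1.** *Let $K_1,\dots,K_r$ be components of $f^*Z$ that hide at level $j$, where $r\ge2$ and repetitions are allowed. For large $q$, put $M=\lceil q^{r-1/2}\rceil$ and $E=M\log q$. There are $2^{\Omega(E)}$ sets of $M$ isomorphism classes of gadgets over $Z$ such that:*

- *each set has total size $O(E/\log^{(j+1)}E)$ and uses anchors of index at most $q$;*
- *for each $i$, all the sets have the same multiset of $K_i$-views.*

*Proof.* For each $i$, take $q$ gadgets witnessing that $K_i$ hides. Use disjoint sets of marks, and hence of anchors, for different $i$. Choosing one gadget from each family and gluing them along $Z$ gives $q^r$ pairwise non-isomorphic gadgets. The $K_i$-view of the result does not depend on the $i$th choice, so it takes at most $q^{r-1}$ values.

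There are $\binom{q^r}{M}\ge(\sqrt q/2)^M$ sets of $M$ such gadgets. Their $r$ multisets of views take at most $(M+1)^{rq^{r-1}}=2^{o(M)}$ values, so $2^{\Omega(E)}$ of the sets agree on all of them. The total size of a set is $O(M\log q/\log^{(j+1)}q)$, and $\log E=\Theta(\log q)$. ∎

### 3.2. Nesting gadgets

**Proposition 2.** *A component $K$ of $f^*X$ that is not in $\mathcal C_j(X)$ hides at level $j$.*

*Proof.* For $j=0$, there are a node $x$ and a port kept by no copy of $x$ in $K$. The $i$th gadget is $X$ with one edge, at this port, between $x$ and an anchor of index $i$. No copy of that edge belongs to the $K$-view.

Now let $K\notin\mathcal C_{j+1}(X)$. Hiding at level $j$ implies hiding at level $j+1$, so by induction we may assume that $K\in\mathcal C_j(X)$. There is then a proper subtree $Z$ such that none of the components $K_1,\dots,K_r$ of $f^*Z$ inside $K$ belongs to $\mathcal C_j(Z)$. This list is non-empty because $K$ is full, and its members hide at level $j$. Repeat a member if necessary, and apply Proposition 1 with $E=\Theta(\log m)$ large enough to obtain $m$ sets.

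From each set we form a gadget over $X$. Take the disjoint union of $X$ and the $M$ members of the set, sharing only anchors. Join the copy of $Z$ in each member to $X\setminus Z$ exactly as $Z$ is joined to it, and mark each node of that copy with its name in $Z$. The result is connected because $Z\ne X$, and it retracts onto $X$.

The members of the set are the components that remain when $X$ is removed, so different sets give non-isomorphic gadgets. The $K$-view is obtained by attaching the $K_i$-views of the members to $K$ in a fixed way, so it is the same for all the sets. The size is $O(E/\log^{(j+1)}E)=O(\log m/\log^{(j+2)}m)$. ∎

**Proposition 3.** *If $f$ has finite rank $k$, then $\lambda_f(n)=\Omega(n\log^{(k)}n)$.*

*Proof.* Choose $X$ with $\mathcal C_{k-1}(X)=\emptyset$. All components of $f^*X$ hide at level $k-1$, and we apply Proposition 1 to them. For each resulting set, take the disjoint union of its members, sharing the $O(q)$ available anchors. These $T$-graphs have isomorphic pullbacks. Since $q\le M^{2/3}$, they have $n=O(E/\log^{(k)}E)$ nodes.

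A set is recovered from its $T$-graph by giving the marks, the retractions, the copies of $X$ and the names of the anchors. This takes $O(n+q\log n)=o(E)$ bits, so there remain $2^{\Omega(E)}$ isomorphism classes. Consecutive values of $q$ give values of $E$ with bounded ratio, so the bound holds for all large $n$. ∎

## 4. Reduction to sparse graphs

For the upper bound, a *sender* knows a $T$-graph $G$ with at most $n$ nodes and an isomorphism from $f^*G$ to a fixed graph with numbered nodes. A *receiver* knows only this fixed graph. If a message of $b$ bits always lets the receiver recover $G$ up to isomorphism, then $\lambda_f(n)\le b$. In this section, we show that $O(n)$ bits reduce the problem to graphs with $O(n)$ edges.

### 4.1. Cellular groups

Let $V$ be a finite set divided into two *sides*. All permutations in this section preserve the sides.

**Definition.** *Cellular* permutation groups and their *cells* are defined inductively. The trivial group is cellular and has no cells. Suppose that $J$ on $\Gamma$ and $H$ on $V'$ are cellular, that $J$ fixes a point in each side that $\Gamma$ meets, and that $m\ge5$. Then $(J\wr A_m)\times H$, acting on $(\Gamma\times[m])\sqcup V'$, is cellular. Its cells are the sets $\Gamma\times\{i\}$, the copies of the cells of $J$ inside them, and the cells of $H$.

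By induction, a cellular group equals its commutator subgroup. We use two classical results. A primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$ (Praeger and Saxl [12]). A subdirect product of non-abelian finite simple groups is a direct product of full diagonal subgroups (Scott [13]).

**Proposition 4.** *There is a constant $\gamma$ such that every permutation group $P$ on $V$ has a cellular subgroup of index at most $2^{\gamma|V|}$.*

*Proof.* Let $\Psi(P)=\sum_O(|O|-\sqrt{|O|})$, where $O$ ranges over the orbits of $P$. Refining the orbits does not increase $\Psi$. For large $\gamma$, we prove the bound $2^{\gamma\Psi(P)}$ by induction on $|V|$ and then on $|P|$. We may assume that $P$ is non-trivial and that every proper subgroup $P'$ satisfies
$$\log[P:P']>\gamma\,(\Psi(P)-\Psi(P')),\tag{2}$$
since otherwise we apply the induction hypothesis to $P'$.

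*The actions on blocks.* In each non-trivial orbit, choose a system of $m_i\ge2$ blocks of size $b_i$ on which $P$ acts primitively. Passing to the kernel of this action lowers $\Psi$ by at least $(m_i-\sqrt{m_i})\sqrt{b_i}\ge m_i\sqrt{b_i}/4$. By (2) and [12], the action contains $A_{m_i}$. Since its order is at most $m_i!$, (2) also gives $\log m_i>\gamma\sqrt{b_i}/4$. So $m_i$ is large and $b_i<\log^2m_i$.

By [13], the commutator subgroup of $P$ acts on all these block systems together as a product of diagonal alternating groups. Choose a factor of largest degree $m$, and let $I$ index the orbits that it involves. As $m>6$, every automorphism of $A_m$ is induced by a permutation, so this factor identifies the block systems in $I$ with a single set $[m]$. The identification is $P$-invariant because $P$ normalizes the factor.

Let $\Gamma_1,\dots,\Gamma_m$ be the unions of corresponding blocks. Each has size $b=\sum_{i\in I}b_i$. Let $P_0$ be the kernel of the action on $[m]$. Passing to $P_0$ lowers $\Psi$ by at least
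$$(m-\sqrt m)\sum_{i\in I}\sqrt{b_i}\ \ge\ m\sqrt b/4,\tag{3}$$
so (2) gives $b<\log^2m$.

*A copy of $A_m$.* Choose a prime $p$ with $\log^2m<p\le m/2$. Any $p$ of the sets $\Gamma_j$ are permuted cyclically by an element of $P$ that stabilizes every other block in every orbit. Taking a power, we may assume that its order is a power of $p$. It then fixes those other blocks pointwise, since each has fewer than $p$ points.

Take two such elements whose supports meet in a single $\Gamma_j$. As in Bochert's classical argument, their commutator is a *rotation*: it has order 3, permutes three of the sets $\Gamma_j$ cyclically, and fixes all other points. By conjugation, there are rotations on every triple. Conjugate a rotation on $(1,2,3)$ by rotations on indices greater than 2. This gives rotations on $(1,2,j)$, for all $j\ge3$, that agree as maps $\Gamma_1\to\Gamma_2$. They identify every $\Gamma_j$ with $\Gamma=\Gamma_1$, and they generate a copy of $A_m$ that acts on the second coordinate of $\Gamma\times[m]$ and fixes all other points.

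*The induction.* Let $J$ be the group induced on $\Gamma_1$ by the elements of $P_0$ supported in $\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Let $H$ be the pointwise stabilizer of $\Gamma\times[m]$, acting on the remaining points.

Suppose that an element of $P_0$ acts as $(y_1,\dots,y_m)$ on $\Gamma\times[m]$. Taking its commutator with a 3-cycle in our copy of $A_m$, and conjugating, shows that $y_1^{-1}y_j\in J$ for every $j$. Therefore
$$|P|\le m!\,b!\,|J|^m\,|H|.$$
Commutators of elements supported on the indices $\{1,2,3\}$ with elements supported on $\{1,4,5\}$ show that $P$ contains $[J,J]$ acting on $\Gamma_1$ alone.

Let $J_1\le J$ be the stabilizer of one point in each side that $\Gamma$ meets; its index is at most $b^2$. The induction hypothesis gives cellular subgroups $J^\circ\le J_1$ and $H^\circ\le H$. Since $J^\circ\le[J,J]$, the cellular group $(J^\circ\wr A_m)\times H^\circ$ is contained in $P$. The logarithm of its index is at most
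$$1+\log b!+2m\log b+\gamma\,(m\Psi(J_1)+\Psi(H)).$$
The orbits of $J_1$ lie within blocks, so $\Psi(P)-m\Psi(J_1)-\Psi(H)$ is at least the quantity (3). As $b\le m$, the first three terms sum to at most $\gamma m\sqrt b/4$ for large $\gamma$. This completes the induction. ∎

### 4.2. Replacing relations by forests

**Proposition 5.** *For every bipartite graph $B$ on $V$, there is a bipartite forest $B'$ on the same two sides, with labelled nodes, such that $\mathrm{Aut}(B')$ is a subgroup of $\mathrm{Aut}(B)$ of index at most $2^{\gamma|V|}$.*

*Proof.* Let $A\le\mathrm{Aut}(B)$ be given by Proposition 4, and label each node by its $A$-orbit. Call a cell *two-sided* if it meets both sides. For each two-sided cell $\Gamma$, the definition of cellular groups provides points $a(\Gamma)$ in the first side and $b(\Gamma)$ in the second. They lie in no smaller cell, and we can choose them $A$-equivariantly.

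Let the parent of $b(\Gamma)$ be $a(\Gamma)$. Let the parent of $a(\Gamma)$ be $b(\Gamma')$, where $\Gamma'$ is the next larger cell, if there is one. The parent of any other node is the chosen point, on the opposite side, of the smallest two-sided cell containing it, if there is one. This defines a bipartite forest $B'$ with $A\le\mathrm{Aut}(B')$.

Labels determine depths, so automorphisms of $B'$ preserve parents. They also permute the two-sided cells, because $\Gamma$ consists of $a(\Gamma)$ and its descendants.

The $A$-orbit of a pair of nodes is determined by their labels and the number of cells containing both. This follows by induction on the definition of cellular groups, using the 2-transitivity of $A_m$. If the nodes lie on opposite sides, all those cells are two-sided. Hence $\mathrm{Aut}(B')$ preserves every $A$-orbit of such pairs, and the edge set of $B$ is a union of these orbits. ∎

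For each edge $e:t\to t'$ of $T$, the edges of $G$ over $e$ form a bipartite graph $B_e$ between the nodes of type $t$ and those of type $t'$; if $t=t'$, we use two copies of this set. The receiver knows its isomorphism class, since it appears in $f^*G$ over each edge of $S$ above $e$. The two parties agree on a forest from Proposition 5 for each isomorphism class.

The sender replaces each $B_e$ by its forest. This gives a $T$-graph $\hat G$ on the nodes of $G$, with $O(n)$ edges and with one label for each node and each port of its type. Because $\mathrm{Aut}(B_e')\le\mathrm{Aut}(B_e)$, the receiver can recover $G$ from the labelled graph $\hat G$.

Over each edge of $S$, there are $2^{O(n)}$ ways to place the forest on the copy of $B_e$. So, after $O(n)$ bits, the receiver knows
$$F=f^*\hat G,$$
and can read at each node $(v,s)$ the labels of $v$ for the ports that $s$ keeps.

## 5. The upper bound

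The receiver does not know which nodes of $F$ are copies of the same node. The sender reveals this wherever it is cheap to do so. We then use the game to show that enough has been revealed.

### 5.1. Matching copies

Fix a *budget* $L\ge3$ and a set $\mathcal D$ of *scales* $D\ge1$, whose number is bounded independently of $n$. Give each node $v$ of $\hat G$ the *weight* $w(v)=1+\deg v$. The total weight is $O(n)$, and $\log(2w(v))\le w(v)$.

The sender maintains an equivalence relation $\equiv$ on the nodes of $F$. It is initially equality, and it only ever relates copies of the same node.

A *triple* $(v,r,s)$ stands for two copies $(v,r)$ and $(v,s)$ of a node $v$. It has weight $w(v)$, and it is *settled* if $(v,r)\equiv(v,s)$. The weight of a set of triples is the sum of their weights. The triples are the nodes of an undirected graph $\Pi$ with two kinds of *links*:

- between $(v,r,s)$ and $(v',r',s')$, if $v\to v'$ in $\hat G$ and $r\to r'$, $s\to s'$ in $S$;
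- between $(v,r,s)$ and $(v,r',s)$, if $(v,r)\equiv(v,r')$.

A triple of weight $w$ has at most $|S|^2w$ links. We write $\Pi_D$ for the subgraph induced by the triples of weight at most $D$. A component of $\Pi_D$ is *small* if it has at most $(2D)^a$ triples, where the constant $a$ depends only on $|S|$ and is fixed in Proposition 7.

**Definition.** A *route* in $F$ is a sequence of the following steps. From a node $(v,s)$, it may:

- follow an edge of $F$ in either direction, at cost $\log(2w(v))$;
- *jump* to an equivalent node, at cost $1$;
- go to any node, at cost $\log(2n)$;
- for $D\in\mathcal D$, go to $(v',s')$ at cost $\log(2D)$, provided that some triples $(v,r,s)$ and $(v',r',s')$ lie in the same small component of $\Pi_D$.

The *gap* of $(v,r,s)$ is the least cost of a route from $(v,r)$ to $(v,s)$.

**Definition.** A *move* is a rooted tree $R$ in $\Pi$ consisting of unsettled triples. Its *cost* is the gap of its root plus, for each of its links, $\log(2w)$, where $w$ is the weight of the end nearer to the root. The move is *allowed* if its cost is at most $L\,w(R)$. Performing it enlarges $\equiv$ to the least equivalence that settles every triple of $R$.

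The sender performs allowed moves until there are none left.

**Proposition 6.** *The final relation $\equiv$ can be communicated in $O(Ln)$ bits.*

*Proof.* Each triple belongs to at most one of the moves performed, so their total cost is $O(Ln)$.

The receiver can name the triple $(v,r,s)$ by the node $(v,s)$ and the element $r$. In these terms it can list all $O(n)$ potential links. The components of $\Pi_D$ only grow during the process. Hence the maximal sets that are small components at some time are disjoint. The sender marks a spanning tree of each, using $O(n)$ bits per scale.

Each step of a route now has a self-delimiting description of length proportional to its cost. It is described by an index among the neighbours in $F$, by the $S$-type of the target of a jump, by the number of a node, or by an index in one of the marked sets. Likewise, a link of a move is described by two edges of $F$ or by one jump. A move is therefore described by a record of length proportional to its cost, to be read from the node at which its route starts. The sender lists the records node by node, with $O(n)$ further bits for separators.

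Only jumps depend on the time at which a record is read. The receiver repeatedly executes any record whose jumps are all between nodes that it already knows to be equivalent. Every such execution is correct. By induction on the sender's order of moves, every record is eventually executed. ∎

From now on, $\equiv$, $\Pi$ and routes refer to the final state.

**Proposition 7.** *Let $\tau$ be an unsettled triple with gap at most $\delta$.*

1. *The weight of $\tau$ is less than $\delta/L$.*
2. *Every simple path of unsettled triples starting at $\tau$ has weight less than $\delta/(L-1)$.*
3. *If $\delta\le D$ and the component $Q$ of $\tau$ in $\Pi_D$ has no settled triple, then $Q$ is small.*

*Proof.* The move consisting of $\tau$ alone costs at most $\delta$. A path $R$ starting at $\tau$ costs at most $\delta+w(R)$. Neither is allowed, which gives 1 and 2.

For 3, start with $R=\{\tau\}$. As long as $Q\setminus R$ contains a simple path of weight at least $\log(2D)$ that starts at a neighbour of $R$, attach it to $R$. Each path adds at most twice its weight to the cost. The final tree is not an allowed move, so $L\,w(R)<\delta+2w(R)$, and hence $w(R)<D$.

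Every other triple of $Q$ is reached from $R$ by a link followed by a path of weight less than $\log(2D)$. The starting triple, the link and the path can be described in $O(\log(2D))$ bits, with a constant that depends only on $|S|$. This determines $a$. ∎

### 5.2. Lifting trees

Let $h:X\to\hat G$ be a homomorphism of $T$-graphs from a tree, and let $K$ be a full union of components of $f^*X$. We call $(x,r)$ and $(x,s)$ *equivalent* if $(hx,r)\equiv(hx,s)$. The *width* of a set of nodes of $f^*X$ is the largest gap of a triple $(hx,r,s)$ such that $(x,r)$ and $(x,s)$ both belong to the set.

**Definition.** A *lift* in $K$ of a subtree $Z\subseteq X$ chooses a node $(z,\sigma z)\in K$ for each $z\in Z$, such that every edge of $Z$ has a copy whose ends are equivalent to the chosen nodes. The lift is *complete* if, for every $z\in Z$ and every port of its type, the chosen node is equivalent to some $(z,s)\in K$ such that $s$ keeps the port.

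**Proposition 8.** *There is a constant $c\ge1$, depending only on $|S|$, with the following property. Suppose that $K$ has width at most $\delta$ and that $X$ has no complete lift in $K$. Then $\delta>L$, and there is a subtree $Z$ with no complete lift in $K$ such that every component of $f^*Z$ inside $K$ has width at most $c\delta/L$. If $\delta\in\mathcal D$, these widths are also at most $c\log(2\delta)$.*

*Proof.* Let $Z$ be a minimal subtree with no complete lift in $K$. A complete lift of a subtree extends to a lift across any adjacent edge of $X$. Indeed, the relevant port is kept by an equivalent node of $K$, and $K$ is a union of components. This has two consequences.

First, $Z$ has a lift $\sigma$ in $K$. If $Z$ is a single node, this follows from fullness. Otherwise, remove a leaf and extend a complete lift of the rest.

Secondly, each $z\in Z$ has two inequivalent copies in $K$. If not, extend complete lifts of the components of $Z-z$ to $z$. Their choices at $z$ are all equivalent, so they combine into a lift of $Z$, and this lift is complete at $z$ because $K$ is full. By Proposition 7(1), it follows that $w(hz)<\delta/L$ for all $z\in Z$. In particular, $\delta>L$.

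Let $K'$ be a component of $f^*Z$ inside $K$, and let $D$ be either $\delta/L$ or $\delta$. The triples $(hz,\sigma z,s)$ with $(z,s)\in K'$ have gap at most $\delta$. Since $K'$ is connected and $\sigma$ is a lift, they lie in a single component $Q$ of $\Pi_D$. There are two cases.

*$Q$ contains a settled triple.* Let $\tau=(v,r,s)\in Q$ be unsettled, and take a shortest path in $Q$ from $\tau$ to a settled triple $\tau_0$. The triple preceding $\tau_0$ has gap at most $2\log(2D)+1$, by a route through $\tau_0$. By Proposition 7(2), the unsettled part of the path has weight $O(\log(2D))$.

We can now follow one of the two copies along the path, jump at $\tau_0$, and follow the other copy back. This gives routes in both directions between $(v,r)$ and $(v,s)$, of cost $O(\log(2D))$. For a settled triple, a single jump suffices. Any two copies of $z$ in $K'$ are thus joined through $(hz,\sigma z)$, and $K'$ has width $O(\log(2D))$.

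*$Q$ contains no settled triple.* Let $(z,s),(z,s')\in K'$, and join their triples by a simple path in $Q$. By Proposition 7(2), its weight is less than $\delta/(L-1)$. Following the second copy along it gives a route from $(hz,s)$ to $(hz,s')$ of at most this cost. If $D=\delta\in\mathcal D$, then $Q$ is small by Proposition 7(3), and a single step of cost $\log(2\delta)$ suffices.

Taking $D=\delta/L$ gives the first bound, and taking $D=\delta$ gives the second. ∎

**Proposition 9.** *If $f$ has finite rank $k$, we can choose $\mathcal D$ and $L=O(\log^{(k)}n)$ so that every tree $X\to\hat G$ has a complete lift in $f^*X$. If $f$ has infinite rank, we can do so with $L=O(1)$.*

*Proof.* Suppose that $X$ has no complete lift in $K_0=f^*X$. This set is full, since $f$ is surjective on edges, and it has width at most $\delta_0=\log(2n)$.

Let $m$ be less than the rank. We construct $K_0\supseteq K_1\supseteq\dots\supseteq K_m$ as follows. Proposition 8, applied to $K_{i-1}$, gives a subtree $Z_i$. We choose $K_i\in\mathcal C_{m-i}(Z_i)$ inside $K_{i-1}$. This is possible for $i=1$ because $m$ is less than the rank, and for $i>1$ by the definition of the sets $\mathcal C_j$. Each $K_i$ is full and contains no complete lift of $Z_i$. By Proposition 8, the width of $K_m$ exceeds $L$.

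For finite rank $k$, put $\delta_{i+1}=c\log(2\delta_i)$ and take
$$\mathcal D=\{\delta_0,\dots,\delta_{k-2}\},\qquad L=\max(3,\delta_{k-1})=O(\log^{(k)}n).$$
Then $K_i$ has width at most $\delta_i$, and $m=k-1$ gives a contradiction.

For infinite rank, take $\mathcal D=\emptyset$ and $L=\max(3,2c)$. Then $K_i$ has width at most $\delta_0/2^i$, and any sufficiently large $m$ gives a contradiction. ∎

### 5.3. Reconstructing the graph

**Proposition 10.** *Suppose that every tree $X\to\hat G$ has a complete lift in $f^*X$. A receiver that knows $F$ and $\equiv$ can then recover the labelled graph $\hat G$ from $O(n)$ further bits.*

*Proof.* Start with the $\equiv$-classes whose members together keep all the ports of their type. Repeatedly discard a class over $v$ if, for some end of an edge at $v$, no copy of that edge leads from this class to a remaining class.

Some class remains over every node $v$. Indeed, consider the tree of all walks of length at most $i$ from $v$, following edges in either direction and allowing backtracking. A complete lift of this tree chooses, at its root, a class that survives $i$ rounds of discarding.

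For each remaining class over $v$ and each end of an edge at $v$, the sender selects one copy of that edge leading to a remaining class. The sender also chooses a depth-first search forest of the underlying undirected multigraph of $\hat G$. Each selected end is tagged as leading to a child, leading to the parent, or being the lower end of a non-forest edge; for a loop, we count only its source as the lower end. Finally, one remaining class is marked over each root. As $F$ has $O(n)$ nodes and edges, all this takes $O(n)$ bits.

Starting from the marked classes, the receiver follows the ends that lead to children and so rebuilds the forest. It reads the type and all the labels of each node from the class reached. Every non-forest edge joins a node to one of its ancestors, or to itself. The receiver follows that edge and then counts parent steps up to a root. This gives the depth of the ancestor and therefore identifies it. ∎

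Section 4 and Propositions 6, 9 and 10 give $\lambda_f(n)=O(Ln)$. Together with Proposition 3 and (1), this proves case 2 of Theorem 1 and the upper bound in case 3.

## 6. Determining the loss

We now prove the remaining assertions of Theorem 1 and then consider updates that lose nothing.

### 6.1. Computing the rank

**Proposition 11.** *If every fibre of $f$ has at most $N$ nodes, then the rank of $f$ is either infinite or at most $N+1$. The rank is computable.*

*Proof.* Suppose that the rank is $k$, with $2\le k<\infty$. Choose $X_{k-1}$ with $\mathcal C_{k-1}(X_{k-1})=\emptyset$, and choose $K_{k-1}\in\mathcal C_{k-2}(X_{k-1})$. Given $K_j\in\mathcal C_{j-1}(X_j)\setminus\mathcal C_j(X_j)$ with $j\ge1$, choose a subtree $X_{j-1}$ such that $K_j$ contains no member of $\mathcal C_{j-1}(X_{j-1})$. If $j\ge2$, also choose $K_{j-1}\in\mathcal C_{j-2}(X_{j-1})$ inside $K_j$.

Put $n_j=|\mathcal C_j(X_j)|$. Then $n_{k-1}=0<n_{k-2}$. For $1\le j\le k-2$, the component $K_{j+1}$ and the members of $\mathcal C_j(X_j)$ are pairwise disjoint, and each contains a member of $\mathcal C_{j-1}(X_{j-1})$. Hence $n_j<n_{j-1}$. A full component contains a copy of every node, so $k-1\le n_0\le N$.

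A set of nodes of $f^*X$ is given by $|S|$ sets of nodes of $X$. For each $j$, the condition $\mathcal C_j(X)=\emptyset$ is therefore a monadic second-order property of labelled trees. Satisfiability of such properties over finite trees is decidable [14], and it suffices to test $j=0,\dots,N$. ∎

### 6.2. Every rank occurs

Let $T_k$ consist of a path $t_1\to\dots\to t_k$, edges $t_i\to\ell_i$ for $1\le i\le k$, and an edge $t_1\to\ell_0$. To construct $S_k$, take one copy of each $\ell_i$ and $k+1$ copies of the path, called *rows* $0,\dots,k$. Give row $j$ its edges to all the $\ell_i$ except $\ell_j$. Then, for each $i$, identify the copies of $t_i$ in rows $0,\dots,i-1$. The projection $f:S_k\to T_k$ is surjective on edges.

**Proposition 12.** *This projection has rank $k$.*

*Proof.* Let $X_i$ be the path $t_1\to\dots\to t_i$, and let $K_i$ be the component of $f^*X_i$ formed by rows $0,\dots,i-1$. Row $i$ is another component of $f^*X_i$, and it is not full. Nor is $K_1$. Over $X_i$, the component $K_{i+1}$ consists of $K_i$ and row $i$, so $K_i\notin\mathcal C_{i-1}(X_i)$ by induction. Thus $\mathcal C_{k-1}(X_k)=\emptyset$, and the rank is at most $k$.

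For the converse, let $k\ge2$. A *spine* is a subtree that uses only types $t_i$, and its *height* is the largest such $i$. Call a union of components of $f^*X$ *$m$-rich* if it contains the copy of every node with a type $\ell_i$ and, over every spine, contains either rows $0,\dots,m$ or a row whose number exceeds the height. A 1-rich set is full, and $f^*X$ itself is $k$-rich.

We claim that, for $2\le m\le k$, an $m$-rich set $K$ contains an $(m-1)$-rich component over any subtree $Z$.

Suppose that $Z$ is a spine of height $h$. If $K$ contains a row $j>h$ over $Z$, that row is the required component. Otherwise $K$ contains rows $0,\dots,m$, and $m\le h$. Rows $0,\dots,m-1$ then lie in a single component, which we take.

Suppose instead that $Z$ has a node with a type $\ell_i$. Any two such nodes adjacent to the same spine are joined by one of the $k+1\ge3$ rows. So the copies of all such nodes lie in one component $K'\subseteq K$ of $f^*Z$. Over each maximal spine of $Z$, this component misses at most one row. If the spine has height $k$, rows $0,\dots,k-1$ are connected and all belong to $K'$. If not, $K'$ contains either those rows or row $k$. So $K'$ is $(k-1)$-rich, which proves the claim.

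By induction, an $m$-rich component belongs to $\mathcal C_{m-1}$. Every $f^*X$ has a $(k-1)$-rich component, so $\mathcal C_{k-2}(X)$ is never empty. ∎

### 6.3. Direct products

If $T$ and $T'$ are single loops, then $u(G)=G\times S$.

**Proposition 13.** *Let $S$ have an edge. The largest number of non-isomorphic graphs on at most $n$ nodes having isomorphic products with $S$ is $2^{\Theta(n\log n)}$ if $S$ has a homomorphism to a directed path, and $2^{O(n)}$ otherwise.*

*Proof.* In the first case, let $X$ be a longer directed path. No component of $X\times S$ covers $X$, so the rank is 1.

In the second case, $S$ has a closed walk with different numbers of forward and backward steps. Counting its edges with signs gives a circulation with non-zero total. Give each node of $S$ the value of its outflow, which equals its inflow. For a tree $X$ and a component $K$ of $X\times S$, the total value of the copies of $x$ in $K$ does not depend on $x$. Components of non-zero value exist, are full, and contain components of non-zero value over every subtree. So the rank is infinite. ∎

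### 6.4. Lossless updates

An update is *lossless* if its loss is identically zero, i.e. if it can always be undone from the rule alone. The next proposition completes the proof of Theorem 1.

**Proposition 14.** *If $f$ is surjective on edges and is not lossless, then $\lambda_f(n)=\Omega(n)$.*

*Proof.* Let $G\not\cong G'$ have isomorphic pullbacks. After cancelling common components, we may assume that they have none. They have the same number of nodes of each type. Choose a type $t$ that occurs in them, and an edge of $T$ between $t$ and some $t'$.

Take $m$ disjoint blocks, each a copy of $G$ or of $G'$, and nodes $v_0,\dots,v_m$ of type $t'$. Over the chosen edge, join every node of type $t$ in the $j$th block to $v_{j-1}$ and $v_j$. Fix $d>2|G|+2$, and attach $3d$ leaves of type $t$ to $v_0$ and $d$ to each other $v_j$.

The resulting $2^m$ graphs have $O(m)$ nodes and isomorphic pullbacks. By considering degrees and common neighbours, we see that an isomorphism between two of them fixes every $v_j$. It therefore maps a component of the $j$th block onto a component of the $j$th block. So the two graphs use the same sequence of blocks. ∎

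**Theorem 2.** *It is undecidable whether a given update $T\leftarrow S\to T'$, not necessarily restrictive, is lossless.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started at zero [15]. An instruction $\iota$ from state $q$ to state $q'$ increments a counter, decrements a positive counter, or checks that a counter is zero. We may assume that the only instruction incident with the initial state $q_0$ is an increment leaving it. No instruction leaves the halting state $q_h$.

*The update.* Let $C$ be the graph whose nodes are the states and instructions, with edges $q\to\iota\to q'$. Let $U$ be obtained by cloning each instruction into $(\iota,0)$ and $(\iota,1)$; we call the second coordinate the *carry*.

The graph $W$ describes one binary position of the counters. It has nodes $(q,d)$ with $d\in\{0,1\}^2$, where only $d=00$ is allowed for $q_0$. It also has nodes and edges
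$$(q,d)\to(\iota,d,d',c,c')\to(q',d').$$
Here $c,c'\in\{0,1\}$, and $d$ and $d'$ agree except possibly on the counter $i$ used by $\iota$. On that counter, we require:

- $d_i+c=d_i'+2c'$ for an increment;
- $d_i'+c=d_i+2c'$ for a decrement;
- $d_i=d_i'=c=c'=0$ for a zero test.

We discard isolated nodes. Note that $c'\le c$, and call a node with $c'<c$ a *drop*. Let $\alpha,\beta:W\to U$ retain the carries $c$ and $c'$ respectively. Let $\varepsilon_0:C\to U$ assign carry 0 everywhere, and let $\varepsilon_1$ assign carry 1 to precisely the increments and decrements.

Take $T=W+C+C$, and write a $T$-graph as $G=G_W+G_1+G_0$. The graph $u(G)$ has four parts, typed by four disjoint parts of $T'$:

- the $U$-graph $\alpha G_W+\beta G_W+\varepsilon_1G_1+\varepsilon_0G_0$, where each map acts by retyping;
- $G$ without its nodes over $q_0$;
- $G$ without its nodes over $q_h$;
- $G_W$ without its drops.

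This is an update, with $S$ a disjoint union of induced subgraphs of $T$. It preserves disjoint unions, so it induces a homomorphism between the free abelian groups on isomorphism classes of connected typed graphs. The update is lossless iff this homomorphism is injective. We show that the kernel is non-zero iff the machine halts.

*From a run to the kernel.* A halting run is a path $X$ typed by $C$. Let $R_j$ be $X$ typed by $W$ according to the $j$th binary digits of the counters and the carries into and out of that position. Let $m\ge1$ be the first position into which there is no carry. Then
$$\alpha R_0=\varepsilon_1X,\qquad\beta R_j=\alpha R_{j+1}\quad(0\le j<m-1),\qquad\beta R_{m-1}=\varepsilon_0X.\tag{4}$$
Each $R_j$ with $j<m$ has a drop, because some counter reaches $2^j$ and so is incremented from $2^j-1$.

Write $X_1$ and $X_0$ for $X$ typed by the two copies of $C$, and consider
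$$\sum_{j<m}(-1)^jR_j-X_1+(-1)^mX_0.$$
Replace each graph $Y$ in this expression by the alternating sum $\sum_A(-1)^{|A|}Y[A]$ of its induced subgraphs. The result is non-zero, since $X_1$ has coefficient $\pm1$. The first part of $u$ kills it by (4). Each of the other parts kills every alternating sum, because it deletes some node of $Y$, and subsets that differ only in that node cancel.

*From the kernel to a run.* Take a non-zero element of the kernel, and consider the connected graphs in its support that have the greatest number of nodes. Each contains a node over $q_0$, a node over $q_h$ and, if it is typed by $W$, a drop. Otherwise it would survive unchanged in one of the last three parts of $u$, where nothing else could cancel it.

Among these terms, retain those with one given underlying $C$-graph $X$. Their combination is killed by the first part of $u$. Since $X$ contains an increment, $\varepsilon_1X\not\cong\varepsilon_0X$, so at least one retained graph $R$ is typed by $W$.

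Regard each such $R$ as an arrow from the isomorphism class of $\alpha R$ to that of $\beta R$. The graph $\alpha R$ determines $R$. Indeed, the digits over $q_0$ are zero, $X$ is connected, and at an instruction, $c$ together with either $d$ or $d'$ determines the rest. So at most one arrow leaves each class. Moreover, $\beta R$ has fewer carries equal to 1 than $\alpha R$. The arrows therefore form a forest, directed towards its roots.

At a class incident with just one arrow, the contribution of that arrow can only be cancelled by $X_1$ or $X_0$. A non-trivial tree has two such classes, so $\varepsilon_1X$ and $\varepsilon_0X$ lie in the same tree. No arrow leaves $\varepsilon_0X$, so there is a directed path from $\varepsilon_1X$ to $\varepsilon_0X$. Transporting along isomorphisms, we obtain typings $R_0,\dots,R_{m-1}$ of $X$ that satisfy (4).

Read these typings as binary digits. They give counter values to the state nodes of $X$ that vanish over $q_0$ and respect every instruction. As $X$ is connected, the initial configuration is joined to a halting configuration by forward and backward steps of the machine. Each configuration has at most one successor and a halting configuration has none, so the machine halts. ∎

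## 7. General hierarchies

Fix a directed acyclic graph with at least two nodes and a unique sink. Consider the hierarchies of this shape that have $T$ at the sink. Canonical propagation of $u$ replaces every other graph $G_i$ by $u(G_i)$, with the induced arrows. We define the loss as before, taking $n$ to be the total number of nodes of the $G_i$ and using isomorphisms of hierarchies that fix the sink pointwise.

**Proposition 15.** *In cases 1, 2 and 3 of Theorem 1, the loss of $u$ on these hierarchies is respectively $\Theta(n^2)$, $\Theta(n\log^{(k)}n)$ and $O(n)$.*

*Proof.* For the lower bounds, place the same $T$-graph at every node other than the sink, with identity arrows between these nodes. The quadratic upper bound is immediate.

For the other upper bounds, let $\tilde T$ have a copy of $T$ for each node $i$ other than the sink. Add *vertical* edges $(t,i)\to(t,j)$ for each arrow $i\to j$ between such nodes. Define $\tilde f:\tilde S\to\tilde T$ likewise. A hierarchy is faithfully encoded by a $\tilde T$-graph whose vertical edges record its homomorphisms, and propagation of $f$ becomes pullback along $\tilde f$.

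Contracting the vertical edges of a tree $X$ over $\tilde T$ gives a tree $\bar X$ over $T$, and subtrees contract to subtrees. The components of $f^*\bar X$ correspond to those of $\tilde f^*X$. Full components give full components, since vertical ports are always kept. By induction, members of $\mathcal C_j(\bar X)$ give members of $\mathcal C_j(X)$. So the rank of $\tilde f$ is at least that of $f$, and Theorem 1 applies. As in (1), retyping along $g$ adds only $O(n)$ bits. ∎

## 8. Conclusions

We have classified the cost of undoing a canonically propagated schema update on simple graphs. Above the linear range, this cost is determined up to a constant factor by the restrictive part of the update. It is quadratic if an edge type disappears, and otherwise it is $n\log^{(k)}n$, where $k$ is the rank. An audit trail that stores the origin of every clone by name is therefore optimal for updates of rank 1, and can be improved by an unbounded factor for every higher rank.

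Two questions remain in the linear range. Our proof of Theorem 2 uses merging, and we do not know whether losslessness is decidable for restrictive updates over arbitrary schemas. Nor have we determined which rates between $0$ and $n$ can arise from merging. For implementations, it would also be useful to know whether the bounds of Theorem 1 can be attained in polynomial time.
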